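# Locally minimax estimation of the total mean of high valued observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y_i\sim N(\mu_i,1)$, $i=1,\dots,n$, be independent, with the $\mu_i$ drawn from an unknown $G$, and let $f$ be the marginal density. We estimate $S_C=\sum\mu_iI(Y_i>C)$ at $C=(2\alpha\log n)^{1/2}$, $0<\alpha<1$. We assume that $f(C)$ is at least a constant multiple of the null density $\varphi(C)$, as it is when most means are zero. The difficulty at a given $G$ is measured by $V=nP(Y>C)+nf(C)(C+J)/\pi$, where $J$ is a logarithmic integral of the increment of the Bayes rule across the threshold. A single estimator has mean squared error $O(V)$, and no estimator improves this order uniformly over a shrinking neighborhood of $G$. When $nf(C)C=o(V)$, both bounds are asymptotic to $V$ and the studentized error is asymptotically normal. For sparse $G$ with $f(C)$ and $P(Y>C)$ both $O(\varphi(C))$, the error bound $n^{3(1-\alpha)/5}(\log n)^{1/2}$ of Greenshtein, Park and Ritov improves to $n^{(1-\alpha)/2}(\log n)^{1/4}(\log\log n)^{1/2}$, which is the minimax rate.

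**Keywords:** Empirical Bayes; Local minimax risk; Sparse vector; Local FDR.

## 1 Introduction

When units are chosen because they look good, the quantity to be reported is random. It depends on the unknown parameters and also on which units the data selected. Robbins and Zhang (1988) and Zhang (2005) estimated such quantities by empirical Bayes methods; see Favaro and Fortini (2026) for a recent treatment.

We consider the normal case. The means $\mu_i$ are i.i.d. from $G$, which may depend on $n$, and $Y_i=\mu_i+\varepsilon_i$ with independent standard normal errors. Write $\varphi$ for the standard normal density, $f=G*\varphi$, and $p=P(Y>C)$. The target is

$$S_C=\sum_{i=1}^n\mu_iI(Y_i>C),\qquad C=(2\alpha\log n)^{1/2},\quad 0<\alpha<1. \tag{1.1}$$

Greenshtein, Park and Ritov (2008) reduced the problem to estimating $f(C)$ and used a Gaussian kernel. Assuming $f(C)=O(\varphi(C))$ and a similar bound on $f''(C)$, their Theorem 1 gives the error

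$$O_p\big(C[n\varphi(C)]^{3/5}\big). \tag{1.2}$$

Their proof also uses $p=O(\varphi(C))$. That bound does not follow from the other two, since $G$ may have mass far above $C$.

Normal mixtures are analytic, so one expects a better exponent. Sinc type kernels are efficient for analytic densities at a fixed point (Golubev and Levit, 1996; Belitser, 1998), and they give the minimax $L_2$ rate for normal mixtures (Kim, 2014). Liang (2000) used them in empirical Bayes testing. The closest result on (1.1) is that of Chen, Lei, Sudijono, Sun and Xie (2025). For fixed means with bounded average square, they estimate $ES_C$ with mean squared error $O(n\sqrt{\log n})$, and they show that this is minimax. Their bound does not decrease as $C$ grows. Indeed, the null observations alone give a sum of sinc kernels centered at $C$ a variance of order at least $n/C^2$, while $n\varphi(C)$ is of order $n^{1-\alpha}$.

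We find the risk at a high threshold separately for each $G$. Let $\beta(y)=E(\mu\mid Y=y)$ be the Bayes rule, and put

$$J=\frac1{2\pi}\int_{1/C}^{C}\frac{\beta(C+t)-\beta(C-t)}{t}\,dt,\qquad V=np+\frac{nf(C)}{\pi}(C+J),\qquad \rho=\frac{nf(C)C}{V}. \tag{1.3}$$

Assume that $f(C)/\varphi(C)$ is bounded away from zero. We construct one estimator whose mean squared error is $V\{1+O(\sqrt\rho)\}$, and we show that the local minimax risk is of order $V$. If $\rho\to0$, the local minimax risk is asymptotic to $V$. When $\rho$ stays away from zero we determine the order but not the constant.

Maximizing $V$ gives a global result. Fix $\kappa>1$ and let $2\kappa\varphi(C)\le p_n\to0$. Over all $G$ with $G(\{0\})\ge1/2$, $f(C)\le\kappa\varphi(C)$ and $p\le p_n$, the minimax mean squared error is asymptotic to

$$R_n=np_n+\frac{\kappa}{2\pi^2}\,n\varphi(C)\,C\log\log n. \tag{1.4}$$

Several of the tools are borrowed. Ignatiadis and Wager (2022) tune linear estimators with a pilot estimate of $f$. Liu (2026) uses pilot weighted polynomial fits to obtain sharp rates for the integrated error of the score; see also Chen and Wu (2026). Exchanging two half samples is standard (Schick, 1986). Analytic functions of prescribed modulus, and the factorization of positive polynomials, come from the theory of Szegő (1939) and de Branges (1968). A logarithm analogous to the last factor in (1.4) occurs in polynomial approximation with the weight $e^{-|x|}$ (Freud, Giroux and Rahman, 1978).

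Section 2 constructs the estimator and computes its risk. Section 3 proves the lower bounds. Section 4 applies the results to the local false discovery rate.

## 2 Estimation

Put $W_i=\varepsilon_iI(Y_i>C)$. Then

$$S_C=\sum Y_iI(Y_i>C)-\sum W_i,\qquad E(W_i\mid\mu_i)=\varphi(C-\mu_i).$$

Following Greenshtein et al. (2008), we replace $\sum W_i$ by $n$ times a kernel estimate of $f(C)$. Our kernel is nearly unbiased for every $G$, and it is small wherever $f$ is large. Fix

$$\eta=(1-\alpha)/100,\qquad b=7/\eta,\qquad \omega=(2b+1/\alpha)C.$$

Throughout, $n$ is large. The letter $c$ denotes positive constants. These constants, and the $O$ and $o$ terms, depend only on $\alpha$ and on the constant $\kappa$ in (2.7) below.

Let $t_j=2^j/C$, $j=0,\dots,k$, where $k$ is the largest integer with $t_k\le\eta C$. The points $\pm t_j$ are the *knots*. A *profile* is a continuous function $\psi$ with $\psi(0)=0$ that is linear between consecutive knots and has slope zero outside $[-t_k,t_k]$. We also require that the jumps $\nu_x$ of $\psi'$ at the knots $x$ satisfy $\sum|\nu_x|\le200C$. Thus $\sum\nu_x=0$ and $\psi(t)=\frac12\sum\nu_x(|t-x|-|x|)$. Set

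$$J_\psi=\frac1{2\pi}\sum_x\nu_x\log\frac C{|x|}=\frac1{2\pi}\int_{t_0}^{t_k}\frac{\psi'(t)-\psi'(-t)}t\,dt .$$

For $\operatorname{Im}z\ge0$ let $\lambda(z)=(2i/\pi)z\log(-iz/C)$, with the principal logarithm. On the real line, $\lambda(t)=|t|+(2i/\pi)t\log(|t|/C)$. The kernel of the profile $\psi$ is

$$K(t)=\frac{\operatorname{Im}A(t)}{\pi t},\qquad A(z)=\exp\Big\{i\omega z-bz^2-\frac14\sum_x\nu_x[\lambda(z-x)-\lambda(-x)]\Big\}. \tag{2.5}$$

**Lemma 1.** For every profile:

(i) $\big|\int K(t)\varphi(C+t-\mu)\,dt-\varphi(C-\mu)\big|\le n^{-2}$ for all real $\mu$.

(ii) $K(t)^2\le e^{-\psi(t)-2bt^2}/(\pi t)^2$ for all $t$, and $K(t)=\sin(J_\psi t)/(\pi t)+O(C)$ for $|t|\le1/(2C)$. In particular, $\sup|K|\le n^c$.

**Proof.** The function $A$ is analytic in the upper half plane and near $0$, and it is continuous up to the real line. Also $A(0)=1$. Since $|\lambda(z)|\le C(1+|z|^2/C^2)$, the last term in the exponent of (2.5) has modulus at most $250C^2+100t^2$ when $z=t+iy$ and $0\le y\le C$.

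Integrate $A(z)\varphi(C+z-\mu)/z$ along the real line, indented above $0$, and move the contour to $\operatorname{Im}z=C$. The factor $e^{-bz^2}$ justifies the move. Taking imaginary parts gives

$$\int K(t)\varphi(C+t-\mu)\,dt-\varphi(C-\mu)=\frac1\pi\operatorname{Im}\int_{\operatorname{Im}z=C}\frac{A(z)\varphi(C+z-\mu)}z\,dz .$$

Because $b\ge700$, the numerator on that line has modulus at most

$$\exp\{-\omega C+(b+251)C^2-(b-100)t^2\}\le n^{-2}e^{-t^2}.$$

This proves (i).

For real $t$ we have $|A(t)|^2=e^{-\psi(t)-2bt^2}$ and $|\psi(t)|\le100C|t|$. For $|t|\le1/(2C)$, the derivative of $\arg A$ is

$$\omega-\frac1{2\pi}\sum_x\nu_x\log\frac{|t-x|}C=J_\psi+O(C).$$

Hence $A(t)=e^{iJ_\psi t}\{1+O(C|t|)\}$ there, and (ii) follows. □

We choose the profile from the data. Divide the indices into two parts by independent fair coin tosses. In one part, let $N_x$ be the number of observations within $1/C$ of $C+x$. Interpolate the values $\log N_x+x^2/2$ linearly between the knots, extend with slope zero, and subtract the value at $0$. If some $N_x$ is zero, or if the result is not a profile, use $\psi=0$. Do the same in the other part.

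Let $K_{(i)}$ be the kernel obtained from the part that does not contain $i$. Define

$$\hat f=\frac1n\sum_iK_{(i)}(Y_i-C),\qquad \hat S_C=\sum_iY_iI(Y_i>C)-n\hat f, \tag{2.6}$$

and

$$\hat V=\sum_i\{I(Y_i>C)+K_{(i)}(Y_i-C)^2\}.$$

### 2.1 Asymptotics at a high threshold

Our only assumption is that, for a fixed $\kappa\ge1$,

$$f(C)\ge\varphi(C)/\kappa. \tag{2.7}$$

The estimator does not use $\kappa$.

**Remark 1.**

(i) Condition (2.7) holds whenever $G(\{0\})\ge1/\kappa$. We impose no upper bound on $f(C)$ and no condition on $f''$ or on the moments of $G$.

(ii) Since $\beta$ is nondecreasing, $J\ge0$ and $\rho\le\pi$. We have $\rho\to0$ exactly when $J/C+p/\{Cf(C)\}\to\infty$.

**Theorem 1.** Under (2.7),

$$E(\hat S_C-S_C)^2=V\{1+O(\sqrt\rho)\}. \tag{2.8}$$

In particular, the risk is $O(V)$. If $\rho\to0$, then $\hat V/V\to1$ in probability and

$$(\hat S_C-S_C)/\hat V^{1/2}\to N(0,1)$$

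in distribution. These statements also hold for nonrandom means, with $G$ their empirical distribution.

For nonrandom means, expectations involving a single pair $(\mu,Y)$ are to be read below as averages over $i$. Write

$$a=f(C),\qquad v=V/n,\qquad \ell(t)=\log\{f(C+t)/a\}+t^2/2 .$$

The function $\ell$ is the cumulant generating function of $\mu-C$ given $Y=C$. It is convex, $\ell(0)=0$, and $\ell'(t)=\beta(C+t)-C$; cf. Brown (1971).

**Lemma 2.** Under (2.7):

(i) $f(C+t)\le\{a+\varphi(C)\}e^{C|t|}$ for all $t$, and $|\ell'(t)|\le6C$ for $|t|\le C$.

(ii) $J=O(C\log C)$. For each fixed $\vartheta\in(0,1]$, with an error depending also on $\vartheta$,

$$J=\frac1{2\pi}\int_{1/C}^{\vartheta C}\frac{\ell(t)+\ell(-t)}{t^2}\,dt+O(C).$$

(iii) Each of the following is $O(aC)$:

$$\int|C-\mu|\varphi(C-\mu)\,dG,\qquad E\varepsilon^2I(|Y-C|\le1/C),\qquad E\varepsilon^2|I(Y>C)-I(\mu>C)|,\qquad EW^2-p .$$

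**Proof.** Put $u=\mu-C$. If $|u|\le C$, then $\varphi(t-u)\le\varphi(u)e^{C|t|}$. If $|u|>C$, the inequality $x^2\ge2C|x|-C^2$ gives $\varphi(t-u)\le\varphi(C)e^{C|t|}$. This proves the first bound in (i), so $\ell(t)\le\log(1+\kappa)+C|t|+t^2/2$. By convexity,

$$C\ell'(C)\le\ell(2C)-\ell(C)\le\ell(2C)+\ell(-C)\le6C^2 .$$

The bound on $\ell'(-C)$ is symmetric. Part (ii) follows from (i) and integration by parts.

For $r=1,2$ we have $|x|^r\varphi(x)\le C^r\{\varphi(x)+\varphi(C)\}$. Together with (i), this bounds the first two quantities in (iii). Next,

$$\int_x^\infty y^2\varphi(y)\,dy=x\varphi(x)+\int_x^\infty\varphi(y)\,dy .$$

So the third quantity is at most $\int(|u|+2)\varphi(u)\,dG$, and the fourth equals $-\int u\varphi(u)\,dG$. □

The next lemma compares the random kernel with the nonrandom one

$$K^*(t)=\frac{\sin(Jt)}{\pi t}\,I\{|t|\le1/(2C)\}.$$

**Lemma 3.** Under (2.7), the kernel $K$ computed from either part satisfies

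$$E\int\{K(t)-K^*(t)\}^2f(C+t)\,dt=O(aC).$$

**Proof.** We have $|(\log f)'|\le7C$ on $[0,2C]$. Hence $EN_x$ is within a factor $e^7$ of $nf(C+x)/C$, and it exceeds $n^{(1-\alpha)/2}$. By Chernoff's bound, all the $N_x$ are within a factor $2$ of their means, except on an event whose probability is smaller than every power of $1/n$. By Lemma 1(ii), that event is negligible. Outside it,

$$\log N_x+x^2/2=\log(na/C)+\ell(x)+e_x,\qquad |e_x|\le8 .$$

The interpolant of $\ell$ has slope jumps of total size at most $24C$. The interpolant of the $e_x$ has slope at most $16/t_j$ in absolute value on $\pm(t_j,t_{j+1})$, and at most $8C$ on the central interval. Its slope jumps therefore total at most $144C$. So the interpolation produces a profile $\psi$.

The errors $e_x$ contribute $O(\sum1/t_j)=O(C)$ to $J_\psi$. On each interval between knots, the slope of the interpolant of $\ell$ differs from $\ell'$ by at most the increment of $\ell'$ over that interval. These increments sum to $O(C)$. The range $(t_k,C)$ contributes $O(C)$ to $J$. Hence $J_\psi=J+O(C)$, and Lemma 1(ii) gives $K-K^*=O(C)$ on $|t|\le1/(2C)$. This interval contributes $O(aC)$ to the integral.

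By convexity, $\psi\ge\ell-22$ on $[-t_k,t_k]$. For $|t|>t_k>\eta C/2$, Lemma 2(i) gives

$$\log\{f(C+t)/a\}-\psi(t)\le c+7C|t|\le c+2bt^2 .$$

Thus $K(t)^2f(C+t)\le ca/t^2$ for all $t$, and the range $|t|>1/(2C)$ also contributes $O(aC)$. □

**Proof of Theorem 1.** Let $\xi_i=W_i-K^*(Y_i-C)$ and $X_i=\xi_i-E(\xi_i\mid\mu_i)$. We have

$$\hat S_C-S_C=\sum_i\{W_i-K_{(i)}(Y_i-C)\}.$$

By Lemma 1(i), each summand has conditional mean at most $n^{-2}$ in absolute value, given $\mu_i$ and $K_{(i)}$. Therefore $\hat S_C-S_C-\sum X_i$ equals, up to $1/n$, the sum of the conditionally centered variables $(K^*-K_{(i)})(Y_i-C)$.

Given the coin tosses and one part of the sample, the terms in the other part are independent. Their total variance is at most $n\int(K-K^*)^2f(C+t)\,dt$. Lemma 3 yields

$$E\Big(\hat S_C-S_C-\sum X_i\Big)^2=O(naC). \tag{2.9}$$

On the support of $K^*$ we have $f(C+t)=a\{1+O(C|t|)\}$ and $|t|K^*(t)^2\le\min(J,1/|t|)$. Since $\int\sin^2(Jt)/(\pi t)^2\,dt=J/\pi$, it follows that

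$$EK^*(Y-C)^2=aJ/\pi+O\big(a\sqrt{C(J+C)}\big). \tag{2.10}$$

By Lemma 2(iii) and the Cauchy–Schwarz inequality, $EWK^*(Y-C)=O(\sqrt{aCv})$. Hence $E\xi^2=v\{1+O(\sqrt\rho)\}$.

Given $\mu$, the probability that $|Y-C|\le1/(2C)$ is at most $1/C$. So

$$E\{E(\xi\mid\mu)^2\}\le a+2C^{-1}EK^*(Y-C)^2=O(aC).$$

Thus $\sum EX_i^2=V\{1+O(\sqrt\rho)\}$, and (2.9) gives (2.8).

Now let $\rho\to0$. We have $|K^*|\le J=O(C^2)$ and

$$EW^4\le4C^2EW^2+E\varepsilon^4I(|\varepsilon|>2C)=O(C^2v).$$

Hence $\sum EX_i^4=O(C^4V)=o(V^2)$, because $V\ge cn^{1-\alpha}$. Lyapunov's theorem and (2.9) give $(\hat S_C-S_C)/V^{1/2}\to N(0,1)$.

Finally, $\sum\{I(Y_i>C)+K^*(Y_i-C)^2\}$ has mean $V\{1+o(1)\}$ and variance $O(C^4V)$. Also $\sum(K_{(i)}-K^*)^2(Y_i-C)=o_p(V)$ by Lemma 3. Thus $\hat V/V\to1$. □

**Remark 2.** Suppose that $G$ has two atoms: one at $0$ with mass at least $1/2$, and one at $\mu_0$, with $\mu_0/C$ bounded away from $0$ and $\infty$. Let $x$ be the posterior log odds of $\mu_0$ at $Y=C$. Then $\beta$ is logistic, and for $t>0$,

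$$\beta(C+t)-\beta(C-t)=\mu_0\big\{I(\mu_0t>|x|)+O(e^{-|\mu_0t-|x||})\big\}.$$

Therefore

$$J=\frac{\mu_0}{2\pi}\log_+\frac{\log n}{1+|x|}+O(C).$$

The factor $\log\log n$ appears when signal and noise are comparable at the threshold. It disappears when either one dominates by a power of $n$.

**Remark 3.** The order in (1.4) can be attained without (2.7). Use the fixed profile $\psi(t)=C\min\{\max(|t|,t_0),t_k\}-1$, for which $J_\psi=O(C\log C)$. The first bound in Lemma 2(i), and the bound $EW^2\le p+C\{a+\varphi(C)\}$, hold for every $G$. With Lemma 1 they give the risk bound

$$O\big(np+n\{f(C)+\varphi(C)\}C\log\log n\big)$$

for every $G$. If the target is $ES_C$, an additional error with variance at most $nE\mu^2I(Y>C)$ arises.

**Remark 4.** The numerical constants in the construction were chosen to keep the proofs short. The results are asymptotic, and we make no claim about these constants at moderate $n$.

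## 3 Lower bounds

In this section the means are i.i.d. Fix $G_0$, possibly depending on $n$, that satisfies (2.7). Symbols without a subscript, such as $f,a,p,J,V,\rho$, refer to $G_0$. Let $\mathcal N(G_0)$ be the set of distributions $G$ such that

$$\begin{gathered}|f_G(y)/f(y)-1|\le n^{-\eta}\quad\text{for }|y-C|\le\eta C/20,\\ |p_G-p|\le n^{-\eta}(p+a),\qquad G(\{0\})\ge(1-n^{-\eta})G_0(\{0\}).\end{gathered} \tag{3.11}$$

By Lemma 2(ii), $J_G=J+O(C)$ on this set. Theorem 1 therefore bounds the maximal risk of $\hat S_C$ over $\mathcal N(G_0)$ by $V\{1+O(\sqrt\rho)+o(1)\}$.

**Theorem 2.** There are constants $c_1,c_2>0$, depending only on $\alpha$ and $\kappa$, such that for large $n$,

$$\inf_{\tilde S}\ \sup_{G\in\mathcal N(G_0)}E_G(\tilde S-S_C)^2\ \ge\ V\max\{c_1,\ 1-c_2\sqrt\rho-o(1)\}.$$

The infimum is over all estimators, including those that know $G_0$.

We perturb $G_0$ by means of a function $F$ whose squared modulus is essentially at most $f(C+t)/a$, and whose argument has derivative close to $J$ at zero.

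Let $\Pi(du)=a^{-1}\varphi(u)G_0(C+du)$ be the posterior law of $\mu-C$ at $Y=C$. Put $\Delta=1/(\eta C)$ and $I_j=[j\Delta,(j+1)\Delta)$. Retain the cells with $\Pi(I_j)\ge e^{-\eta C^2}$. By (2.7), these cells lie in $[-2C,2C]$. Each retained cell satisfies

$$a\,e^{(j\Delta)^2/2}\le c\,e^{\eta C^2}G_0(C+I_j). \tag{3.12}$$

Let $q_j$ be proportional to $\Pi(I_j)$ on the retained cells, with $\sum q_j=1$, and put $M(t)=\sum q_je^{j\Delta t}$.

For $|t|\le C$, the discarded cells contribute at most

$$\big(C^2e^{-\eta C^2}+\kappa e^{-3C^2/2}\big)e^{2C|t|}$$

to $e^{\ell(t)}=\int e^{tu}\Pi(du)$, while $e^{\ell(t)}\ge e^{-6C|t|}$. Hence the discarded mass is $o(1)$, and

$$\log M(t)=\ell(t)+O(1),\qquad |t|\le\eta C/20. \tag{3.13}$$

Let $j_-\le j_+$ be the extreme retained indices.

**Lemma 4.** There is a discrete complex measure $\sigma$ on $[j_-\Delta/2,j_+\Delta/2]$, of total variation at most $e^{3\eta C^2}$, such that $F(t)=e^{-t^2/3}\int e^{tu}\sigma(du)$ satisfies

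$$F(0)=1,\qquad |F(t)|^2=M(t)e^{-2t^2/3}.$$

Its continuous argument $\theta$, with $\theta(0)=0$, satisfies

$$T:=\theta'(0)=J+O(C),\qquad \int\frac{\sin^2\theta(t)}{\pi^2t^2}\,dt=\frac T\pi+O(1).$$

**Proof.** Write $M(t)=e^{j_-\Delta t}P(x^2)$, where $x=e^{\Delta t/2}$. The polynomial $P$ has degree $d=j_+-j_-\le4\eta C^2$. Its coefficients are nonnegative and sum to one, and $P(0)>0$. So $P(x^2)$ has no real zeros. Let $\zeta_1,\dots,\zeta_d$ be its zeros in the upper half plane, and set

$$R(x)=\prod_r\frac{x-\zeta_r}{1-\zeta_r},\qquad F(t)=e^{j_-\Delta t/2}R(e^{\Delta t/2})e^{-t^2/3}.$$

Then $|R(x)|^2=P(x^2)$ for real $x$. Since $|P|\le1$ on the unit circle, Jensen's formula gives $\prod\max(1,|\zeta_r|)/|1-\zeta_r|\le1$. The coefficients of $R$ therefore have absolute sum at most $2^d\le e^{3\eta C^2}$. They define $\sigma$.

Differentiation gives $T=(\Delta/2)\sum\operatorname{Im}\zeta_r/|1-\zeta_r|^2$. For $\operatorname{Im}\zeta>0$, integration by parts and a residue calculation give

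$$\frac{\operatorname{Im}\zeta}{|1-\zeta|^2}=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\infty}^\infty\log\frac{|x-\zeta|^2}{|1-\zeta|^2}\,\frac{dx}{(x-1)^2}.$$

Sum over the zeros, use the evenness of $P(x^2)$, and substitute $x=e^{\Delta t/2}$. The result is

$$T=\frac1{2\pi}\int_0^\infty\log\{M(t)M(-t)\}\,\frac{(\Delta/2)^2\cosh(\Delta t/2)}{\sinh^2(\Delta t/2)}\,dt .$$

The last factor is $t^{-2}+O(\Delta^2)$ for $t\le\eta C/20$, and it is $O(\Delta^2e^{-\Delta t/2})$ beyond that point. Because $M$ is the moment generating function of a law on $[-2C,2C]$,

$$0\le\log\{M(t)M(-t)\}\le4\min(Ct,C^2t^2).$$

So, with error $O(C)$, we may restrict the integral to $[1/C,\eta C/20]$ and replace the last factor by $t^{-2}$. Now (3.13) and Lemma 2(ii) give $T=J+O(C)$.

The function $\Theta=e^{2i\theta}$ is a finite Blaschke product in $x=e^{\Delta t/2}$. It therefore extends analytically to $0\le\operatorname{Im}t\le1$, with modulus at most one. Moving the contour to $\operatorname{Im}t=1$ gives

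$$\mathrm{p.v.}\int\frac{1-\Theta(t)}{t^2}\,dt=2\pi T+O(1).$$

Take real parts and use $\operatorname{Re}(1-\Theta)=2\sin^2\theta$. □

We use two perturbations. The first gives the exact constant, and the second gives the order when $\rho$ is not small:

$$D_1(t)=\frac{\operatorname{Im}F(t)}{\pi t},\qquad D_2(t)=C\,Q(Ct)\operatorname{Re}F(t).$$

Here $Q$ is a fixed real function of the form $Q(t)=\int_{-\eta}^\eta e^{i\xi t}\hat Q(\xi)\,d\xi$, with $\hat Q\in L_2$. It is chosen so that $Q(0)=1$ and $\int_0^\infty Q^2\le\epsilon_0$, for a constant $\epsilon_0$ to be specified.

Such a $Q$ exists for every $\epsilon_0>0$. Otherwise, evaluation at zero would be bounded in the $L_2(0,\infty)$ norm on these functions. Then some $\phi\in L_2(0,\infty)$ would have Fourier transform $\hat\phi=1$ almost everywhere on $[-\eta,\eta]$. The function $(\hat\phi(\xi)-1)/(\xi+i)$ belongs to the Hardy space $H^2$ of the upper half plane, and an $H^2$ function whose boundary values vanish on an interval is zero (Duren, 1970). This would force $\hat\phi\equiv1$, which is not in $L_2$.

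**Lemma 5.** Let $D$ be $D_1$ or $D_2$, and put $B=e^{6\eta C^2}$. For large $n$ there is a signed measure $\Gamma$ with $(\Gamma*\varphi)(C+t)=aD(t)$ such that

$$|\Gamma|(\mathbb R)\le B,\qquad \int_C^\infty|\Gamma|*\varphi\le B(p+a),\qquad (|\Gamma|*\varphi)(y)\le Bf(y)\ \text{ for }|y-C|\le\eta C/20 .$$

**Proof.** We first write $D(t)=e^{-t^2/2}\int e^{tu}\gamma(du)$ for a real signed measure $\gamma$. Let $U\sim N(0,1/3)$. Then $e^{t^2/2}F(t)$ is the transform of $\sigma*N(0,1/3)$.

For $D_1$, the imaginary part of this measure has total mass zero. So we can divide by $t$ using $(e^{tu}-1)/t=\int_0^ue^{ty}\,dy$.

For $D_2$, use

$$e^{iC\xi t+t^2/6}=e^{3C^2\xi^2/2}\,Ee^{(t+3iC\xi)U},\qquad |\xi|\le\eta .$$

Let $\chi\ge0$ satisfy $\chi(u')\le\chi(u)$ whenever $u'$ lies between $0$ and $u$. In both cases,

$$\int\chi\,d|\gamma|\le cCe^{4\eta C^2}\max_{j_-\Delta/2\le y\le j_+\Delta/2}E\{(1+|y+U|)\chi(y+U)\}.$$

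Take for $\chi(u)$, in turn, $e^{u^2/2}$, $e^{u_+^2/2}$ and $e^{|tu|}$, where $u_+=\max(u,0)$. The expectation is then at most $ce^{y^2}$, $cCe^{y_+^2}$ and $cCe^{C|t|+t^2/6}$, respectively.

Now put $\Gamma(C+du)=a\gamma(du)/\varphi(u)$, so that $(\Gamma*\varphi)(C+t)=aD(t)$. The first asserted bound follows from (3.12). The second follows from (3.12), from $G_0([C,\infty))\le2p$, and from

$$\varphi(u)^{-1}\int_{-\infty}^u\varphi\le ce^{u_+^2/2}.$$

The third follows from $\ell(t)\ge-6C|t|$. □

**Proof of Theorem 2.** *The submodel.* Put $H=(naC)^{-1/2}$, so that $HB\le n^{-(1-\alpha)/3}$. For $|h|\le H$ let

$$\tilde G_h=G_0^{(h)}+H|\Gamma|-h\Gamma .$$

When $D=D_1$, the measure $G_0^{(h)}$ is obtained by translating by $h$ the part of $G_0$ on $(C,\infty)$. When $D=D_2$, it is $G_0$ itself. The measure $\tilde G_h$ is nonnegative, with total mass $1+O(HB)$. Let $G_h$ be its normalization, and write $\tilde f_h$ and $f_h$ for the convolutions with $\varphi$.

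The translation changes $p$ by $O(Ha)$. It changes $\varphi(y-\mu)$ by a factor $e^{O(HC^2)}$ when $|y-\mu|\le C^2$, and the remaining terms are smaller than every power of $1/n$. Together with Lemma 5, this shows that $G_h\in\mathcal N(G_0)$. In particular, Lemma 2 applies to $G_h$.

Keeping only the contribution of the retained cells, we obtain, uniformly in $t$ and $h$,

$$\tilde f_h(C+t)\ge\{1-o(1)\}\,aM(t)e^{-t^2/2-(\Delta+H)|t|}\ge\{1-o(1)\}\,a|F(t)|^2. \tag{3.14}$$

*An information inequality.* We use the van Trees argument (Gill and Levit, 1995) with a random target. Give $h$ the density $g(h)=H^{-1}\cos^2\{\pi h/(2H)\}$, whose Fisher information is $\pi^2naC$. Norms and inner products below are in $L_2(f_h)$, and a bar denotes an average over $g$. Put

$$s_h=\partial_h\log\tilde f_h,\qquad w_h(y)=E_h(W\mid Y=y)=-I(y>C)f_h'(y)/f_h(y),$$

$$\tau_h=E_h(S_C\mid Y_1,\dots,Y_n)=\sum\{Y_iI(Y_i>C)-w_h(Y_i)\}.$$

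The Bayes risk of an estimator $\tilde S$ equals

$$n\,\overline{E_hW^2-\|w_h\|^2}+E(\tilde S-\tau_h)^2. \tag{3.15}$$

We may assume that it is finite. Let $Z=\partial_h\log\{g(h)\prod f_h(Y_i)\}$. The score of one observation is $s_h-E_hs_h$, so

$$EZ^2\le n\,\overline{\|s_h\|^2}+\pi^2naC. \tag{3.16}$$

Integrating by parts, first in $h$ and then in $y$, gives

$$E\{(\tilde S-\tau_h)Z\}=E\,\partial_h\tau_h=n\,\overline{\int_C^\infty s_h'f_h}=n\,\overline{\langle s_h,w_h\rangle-s_h(C)f_h(C)}. \tag{3.17}$$

*The constant.* Take $D=D_1$. Then $s_h=s^{(1)}+s^{(2)}$, where

$$s^{(1)}(y)=-aD_1(y-C)/\tilde f_h(y),\qquad s^{(2)}(y)=E_h(\varepsilon\mathcal I\mid Y=y),$$

and $\mathcal I$ indicates that $\mu$ comes from the translated part. The indicators $\mathcal I$ and $I(\mu>C)$ differ with probability $O(a)+o(p)$, by Lemma 5 and because $G_0((C,C+H])=O(a)$. Lemma 2(iii) and Jensen's inequality therefore give

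$$\|s^{(2)}-w_h\|^2=O(aC)+o(v),\qquad s^{(2)}(C)f_h(C)=O(aC),\qquad E_hW^2=p+O(aC)+o(v).$$

By (3.14), the integrand of $\|s^{(1)}\|^2$ at $y=C+t$ is at most $\{1+o(1)\}a\sin^2\theta(t)/(\pi t)^2$. Lemma 4 then gives

$$\|s^{(1)}\|^2\le\{1+o(1)\}aJ/\pi+O(aC),\qquad -s^{(1)}(C)f_h(C)=\{1+o(1)\}aJ/\pi+O(aC).$$

The range $|t|>1/C$ contributes $O(aC)$ to $\|s^{(1)}\|^2$. The range $|t|\le1/C$ contributes $O(aC)$ to $\|w_h\|^2$, by Lemma 2(iii). Consequently $\langle s^{(1)},w_h\rangle=O(\sqrt{aCv})$.

Put $L=\overline{\|w_h\|^2}+aJ/\pi$. Up to errors $V\{O(\sqrt\rho)+o(1)\}$, the right side of (3.17) equals $nL$, and the right side of (3.16) is at most $nL$. Now use

$$E(\tilde S-\tau_h)^2\ge2E\{(\tilde S-\tau_h)Z\}-EZ^2$$

in (3.15). The terms $\overline{\|w_h\|^2}$ cancel, and the Bayes risk is at least $V\{1-c_2\sqrt\rho-o(1)\}$.

*The order.* Choose $\rho_0$ with $c_2\sqrt{\rho_0}=1/2$. It remains to treat $\rho\ge\rho_0$. In that case $\|w_h\|^2\le E_hW^2\le c'aC$, with $c'$ not depending on $Q$. Take $D=D_2$. By (3.14),

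$$\|s_h\|^2\le2aC\int Q^2,\qquad \|s_hI(y>C)\|^2\le2\epsilon_0aC,\qquad -s_h(C)f_h(C)=\{1+o(1)\}aC .$$

Fix $\epsilon_0=1/(32c')$, so that $|\langle s_h,w_h\rangle|\le aC/4$. Then (3.17) is at least $naC/2$, while $EZ^2=O(naC)$. By the Cauchy–Schwarz inequality, the Bayes risk is at least $cnaC\ge c\rho_0V$. □

**Corollary.** Fix $\kappa>1$ and let $2\kappa\varphi(C)\le p_n\to0$. Let $\mathcal G_n$ consist of all $G$ with $G(\{0\})\ge1/2$, $f_G(C)\le\kappa\varphi(C)$ and $p_G\le p_n$. Then, with $R_n$ as in (1.4),

$$\inf_{\tilde S}\sup_{G\in\mathcal G_n}E_G(\tilde S-S_C)^2\ \sim\ \sup_{G\in\mathcal G_n}E_G(\hat S_C-S_C)^2\ \sim\ R_n .$$

**Proof.** Let $G\in\mathcal G_n$ and $t>0$. Means at or below $C$ contribute at most $a$ to $f(C+t)$, and the others contribute at most $2p\varphi(0)\le p$. With Lemma 2(i), this gives

$$\ell(t)+\ell(-t)\le O(1)+t^2+Ct+\min\{Ct,\log(1+p/a)\}.$$

If $p\le C^3a$, Lemma 2(ii) yields

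$$J\le\frac{C\log C^2}{2\pi}+O(C\log\log C).$$

If $p>C^3a$, then $aJ=o(p)$. Since $\log C^2=\log\log n+O(1)$, we obtain $V\le\{1+o(1)\}R_n$ uniformly. Also $naC=o(R_n)$, so Theorem 1 gives the upper bound.

For the lower bound, fix $1<\kappa'<\kappa$. Let $G_0$ have mass $\sqrt{2\pi}(\kappa'-1)\varphi(C)$ at $C$, mass $(1-1/\log n)\{p_n-2\kappa\varphi(C)\}$ at $3C$, and the remaining mass at $0$. Then

$$a\sim\kappa'\varphi(C),\qquad np=np_n+o(R_n),\qquad \mathcal N(G_0)\subset\mathcal G_n .$$

The atoms at $0$ and $C$ give $\ell(t)+\ell(-t)\ge Ct-O(1)$, so $J\ge C\log C^2/(2\pi)-O(C)$. Hence $\rho\to0$. Apply Theorem 2 and let $\kappa'\uparrow\kappa$. □

When $p_n$ is of order $\varphi(C)$, the minimax root mean squared error is of order

$$n^{(1-\alpha)/2}(\log n)^{1/4}(\log\log n)^{1/2},$$

which is smaller than (1.2) by a power of $n$. The term $np_n$ shows that some restriction on the selection probability is needed for a risk bound in terms of $n\varphi(C)$ alone.

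## 4 The fdr at the threshold

Let $\pi_0=G(\{0\})>0$. The local false discovery rate of Efron et al. (2001) is $\mathrm{fdr}(C)=\pi_0\varphi(C)/f(C)$. Greenshtein et al. (2008) proved that a kernel estimate of it is consistent in ratio, under their density conditions and $\pi_0\to1$. With $\hat f$ from (2.6), put $\widehat{\mathrm{fdr}}(C)=\varphi(C)/\hat f$. This estimates the upper bound $\mathrm{fdr}(C)/\pi_0$.

**Theorem 3.** Let the means be i.i.d. and assume (2.7). Then

$$E\{\hat f-f(C)\}^2=\frac{f(C)}{\pi n}\Big\{J+O\big(\sqrt{C(J+C)}\big)\Big\}.$$

If $J/C\to\infty$, then

$$\Big(\frac{\pi nf(C)}J\Big)^{1/2}\Big(\frac{\pi_0\,\widehat{\mathrm{fdr}}(C)}{\mathrm{fdr}(C)}-1\Big)\to N(0,1).$$

In that case the minimax mean squared error for estimating the density at $C$ over $\mathcal N(G)$ is asymptotic to $f(C)J/(\pi n)$.

**Proof.** Omit the $W_i$ from the argument for (2.9). This shows that $n\hat f-\sum\varphi(C-\mu_i)$ equals the sum of the conditionally centered variables $K^*(Y_i-C)$, up to an error with second moment $O(naC)$. The sum $\sum\varphi(C-\mu_i)$ has mean $na$ and variance at most $na$. The risk formula now follows from (2.10), and it applies throughout $\mathcal N(G)$. Lyapunov's theorem and the delta method give the limit law.

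For the lower bound, use the submodel based on $D_1$, without the translation. Then $\|s_h\|^2\le\{1+o(1)\}aJ/\pi$, and

$$\partial_hf_h(C)=f_h(C)\{s_h(C)-E_hs_h\}=-\{1+o(1)\}aJ/\pi,$$

because $|E_hs_h|\le\|s_h\|=o(J)$. By (3.16), $EZ^2\le\{1+o(1)\}naJ/\pi$. Integration by parts in $h$ and the Cauchy–Schwarz inequality bound the Bayes risk below by $\{1-o(1)\}aJ/(\pi n)$. □
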